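# BEYOND THE EMERGENCE CLOCK: LABEL INFLUENCE AT A SECOND TRANSITION OF GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the first learning transition of a smooth two-layer network initialized at scale $\epsilon$, exact linear influence is accurate for label noise $\sigma\ll1/\log(1/\epsilon)$. We show that this law does not extend to the second transition of fixed-step gradient descent. We study bias-free networks of fixed width under squared loss, along a geometric sequence of initialization scales. Fix a finite dataset and step size satisfying explicit spanning and nonresonance conditions. Suppose the limiting first transition ends at a strict saddle, with a stable step size. For almost every initialization direction and almost every small analytic perturbation of an analytic activation, the parameter–label Jacobian then has norm $\epsilon^{-\beta+o(1)}$ at fraction $\beta$ of the saddle's escape time scale. Label changes of size $\epsilon^{\beta+o(1)}$ move the predictions by order one, and no linear forecast describes them. For the unperturbed tanh activation, we give three-point datasets with an exact law at every width $m\ge2$ and every sufficiently small step size. For almost every input spacing and initialization direction, prediction influence at the second transition is $\Theta(1/\epsilon)$, apart from isolated phases. Relative root-mean-square linearization error there vanishes if and only if $\sigma/\epsilon\to0$.

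## 1 INTRODUCTION

Consider a network that has learned one feature and is waiting on a plateau before learning another. Its label derivative at that checkpoint can be computed exactly. We ask how large a label change this derivative can predict.

Anonymous (2027) answer the question at first emergence. With $L=\log(1/\epsilon)$, labels change the growth rate during a wait of order $L$. The response is therefore of order $L$, and linear influence is accurate exactly when $\sigma L\to0$. They obtain the same scale at later transitions of a diagonal network, and leave later transitions of nonlinear networks open.

We show that the diagonal model is misleading on this point. Near a second saddle with unstable multiplier $\nu$, the amplitude of the next feature is, schematically,

$$\nu^k\{\epsilon\zeta+M^\top\delta y\}.\tag{1}$$

The first term is the seed left by initialization. The second is a seed supplied by the labels. In a diagonal network a zero coordinate remains zero for every label vector, so $M=0$. If $M\ne0$, label noise competes with $\epsilon$ itself, which is exponentially smaller than $1/L$.

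Exponential growth near a saddle is classical. The difficulty is to prove that the labels excite the fastest mode. There are only $n$ labels, their effects at different steps can cancel, and the nominal labels may have symmetries that produce the plateau in the first place. We therefore cannot assume that the labels are generic.

Theorem 1 excludes cancellation for each fixed dataset satisfying two explicit conditions, for almost every activation and initialization direction. The saddle may be degenerate and may have several unstable directions. Theorem 3 treats tanh itself on three points and finds the limiting response and the exact noise boundary. Both results concern gradient descent with a stable step size.

## 2 THE SECOND PLATEAU AND ITS COUNTERFACTUAL

Let $X$ have rows $x_1^\top,\dots,x_n^\top$, with $x_i\in\mathbb R^d$, and set

$$f_\theta(x)=\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad F(\theta)=(f_\theta(x_i))_i,\qquad \mathcal L(\theta;y)=\frac{\|F(\theta)-y\|^2}{2n}.$$

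The activation is real analytic, with $\phi(0)=0$ and $\phi'(0)=1$. Gradient descent (GD) iterates $G(\theta;y)=\theta-h\nabla\mathcal L(\theta;y)$ from $\epsilon\xi$. An omitted label argument means the nominal labels $y_0$. Put

$$g=X^\top y_0/n,\qquad e=g/\|g\|,\qquad \mu=1+h\|g\|,\qquad \alpha_j=\tfrac12(\xi_{a_j}+e^\top\xi_{w_j}).$$

We assume $0<h\|g\|<1$ and $\alpha\neq0$.

Throughout, $\epsilon=\mu^{-N}$ with integer $N\to\infty$. This fixes the phase of first emergence; other phases correspond to rescaling $\xi$. Write $\theta_k^\epsilon(y)$ for iterate $N+k$, so that time is counted from first emergence. The *emergence orbit* $\Psi_k=\lim_{\epsilon\to0}\theta_k^\epsilon(y_0)$ exists for every $k\in\mathbb Z$ (Appendix A).

**Second plateaus.** We say that training has a *second plateau* if the following hold:

- $\Psi_k$ converges to a point $\theta_*$ as $k\to\infty$;
- $h\|\nabla^2\mathcal L\|<1$ on the closed convex hull of the orbit;
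- $\nabla^2\mathcal L(\theta_*)$ has a negative eigenvalue.

In that case define

$$\ell_*=\mathcal L(\theta_*),\qquad \nu=1-h\lambda_{\min}(\nabla^2\mathcal L(\theta_*))>1,\qquad T=L/\log\nu,\qquad k_\beta=\lfloor\beta T\rfloor.$$

Thus $T$ is the time in which a seed of size $\epsilon$ grows to order one.

**Linearization error.** At a checkpoint $K$ shared by all runs, let $F_K(y)=F(\theta_K^\epsilon(y))$ and $A_\epsilon=D_yF_K(y_0)$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Following Anonymous (2027), set

$$\Delta_\epsilon=F_K(y_0+\sigma Z)-F_K(y_0),\qquad \mathcal E_\epsilon=\frac{\|\Delta_\epsilon-\sigma A_\epsilon Z\|_{L^2}}{\|\Delta_\epsilon\|_{L^2}}.\tag{2}$$

## 3 A LABEL-DEPENDENT SEED

Call $g^\top x_i$ the *score* of input $i$. We use two conditions.

- **(D1)** The inputs with nonzero score span $\mathbb R^d$.
- **(D2)** No ratio of two nonzero scores equals $\mu^l$ for an integer $l\ne0$.

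For given data, (D2) excludes only countably many step sizes. Equal scores and symmetric labels are allowed.

To define "almost every activation," fix a base activation $\phi_0$ as in Section 2 and any $\delta_0>0$. Let

$$\phi=\phi_0+\sum_{l\ge2}\omega_l\psi_l,\qquad \psi_l(u)=\delta_0e^{-u^2}u^l/l!,\tag{3}$$

where the $\omega_l$ are independent and uniform on $[-1,1]$. The perturbation is entire, and each of its derivatives is $O(\delta_0)$ on $\mathbb R$.

**Theorem 1 (Response on a second plateau).** *Fix $X,y_0,h$ satisfying (D1)–(D2), and any width $m$. For almost every $(\omega,\xi)$, the following holds whenever training has a second plateau. There is a proper subspace $\mathcal Z\subset\mathbb R^n$ such that, for every $z\notin\mathcal Z$, every $0<\beta<1$, and every $\eta>0$ below a threshold independent of $z$ and $\beta$:*

*(a) The nominal run satisfies $\theta_{k_\beta}^\epsilon(y_0)\to\theta_*$, while*

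$$\|D_y\theta_{k_\beta}^\epsilon(y_0)z\|=\epsilon^{-\beta+o(1)}.$$

*For $b>\beta$, this derivative predicts the parameter change under $\delta y=\epsilon^bz$ with vanishing relative error.*

*(b) For $0<b<1$, the first step $k\ge0$ at which the run with labels $y_0+\epsilon^bz$ has training loss below $\ell_*-2\eta$ is $(b+o(1))T$.*

*(c) For $0<b<\beta$, no linear forecast of the predictions is accurate:*

$$\liminf_{\epsilon\to0}\ \inf_{A\in\mathbb R^n}\ \sup_{|t|\le\epsilon^b}\|F_{k_\beta}(y_0+tz)-F_{k_\beta}(y_0)-tA\|>0.$$

*(d) Let $\sigma=\epsilon^b$ with $0<b<1$. Take checkpoints $K_\epsilon$ with $\liminf K_\epsilon/T>b$ and nominal loss at least $\ell_*-\eta$. Assume that $\Delta_\epsilon\in L^2$, and that training loss is nonincreasing up to $K_\epsilon$ for all labels in a fixed neighborhood of $y_0$. Then $\liminf\mathcal E_\epsilon>0$, even if $A_\epsilon$ is replaced by an arbitrary matrix.*

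Parts (a) and (c) locate the critical exponent at $b=\beta$ from both sides. Every noise level in (d) satisfies $\sigma L\to0$, so a first-emergence law would predict vanishing error there.

**Proof mechanism.** Suppose the labels miss the fastest mode for a set of activations of positive measure. The cancellation must then survive differentiation in the activation. GD visits a countable set of preactivations, and the early ones are isolated. We can therefore vary $\phi''$ at one early value while fixing $\phi$ and $\phi'$ along the entire orbit. This changes one Hessian block at one step and leaves the trajectory unchanged. A cancellation that survives all such changes forces the adjoint of the unstable mode to vanish, which is impossible. The proof is in Appendices A–C.

**Scope of the plateau hypothesis.** A bounded, stable run with a further transition on the time scale $L$ must have a second plateau.

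**Proposition 2 (Later transitions).** *Suppose there are steps $K'_\epsilon\to\infty$ with $K'_\epsilon=O(L)$ and*

$$\limsup_{\epsilon\to0}\mathcal L(\theta^\epsilon_{K'_\epsilon}(y_0))<\inf_k\mathcal L(\Psi_k).$$

*Suppose the nominal iterates up to $K'_\epsilon$ lie in a fixed compact convex set on which $h\|\nabla^2\mathcal L\|<1$. Then training has a second plateau. For every sufficiently small $\eta>0$, the first step $K_\epsilon$ with nominal loss at most $\ell_*-\eta/20$ satisfies $K_\epsilon\ge(1-o(1))T$, and its loss is at least $\ell_*-\eta$ for small $\epsilon$.*

Under its remaining hypotheses, Theorem 1(d) thus applies at the onset of the second transition for every $b\in(0,1)$.

## 4 A SHARP LAW ON THREE POINTS

Take $\phi=\tanh$ and

$$x_1=(1,-\gamma),\quad x_2=(1,0),\quad x_3=(1,\gamma),\qquad y_0=(0,1,0).\tag{4}$$

The network first learns the mean label $1/3$. It begins to distinguish the three inputs only at a second transition.

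**Theorem 3 (Second-emergence response).** *For every $m\ge2$ there is $h_0>0$ with the following property. Fix $0<h\le h_0$. For almost every $(\gamma,\xi)\in(0,1)\times\mathbb R^{3m}$, training on (4) has a second plateau. There are nonzero scalars $\zeta,M$ and a nonaffine analytic curve $\Phi:\mathbb R\to\mathbb R^3$ such that, along any subsequence of checkpoints with $\epsilon\nu^{K}\to\kappa\in(0,\infty)$,*

$$F_K(y_0+\epsilon z)\longrightarrow\Phi\big(\kappa[\zeta+M(z_3-z_1)]\big)\quad\text{in }C^1\text{ on compact sets}.\tag{5}$$

*For all $\kappa$ outside a locally finite set,*

$$\epsilon A_\epsilon\longrightarrow\kappa M\,\Phi'(\kappa\zeta)\,(-1,0,1)\ne0,\tag{6}$$

*and, for $\sigma\to0$, we have $\mathcal E_\epsilon\to0$ if and only if $\sigma/\epsilon\to0$. If $\sigma/\epsilon\to\infty$, then $\mathcal E_\epsilon\to\infty$.*

Every sequence $K=T+O(1)$ has subsequences of this kind. No assumption is made about the perturbed runs. Appendix D gives the proof. It also shows that the plateau persists under (3) for small $\delta_0$, so the hypothesis of Theorem 1 can hold with positive probability.

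## 5 WHAT THE SEED TERM IMPLIES

**Attribution changes direction.** For (4), leading influence at first emergence is proportional to $XX^\top y_0=(1,1,1)^\top$. The direction in (6) is orthogonal to it. The only example with a nonzero label has no leading influence at the second transition.

**Contractive propagators miss a power of $\epsilon$.** Replace the Hessian in the sensitivity recursion by matrices between $0$ and $2I/h$, as in stable Gauss–Newton propagation. Along a bounded run of length $O(L)$, the resulting response is $O(L)$. The exact responses in Theorems 1 and 3 are $\epsilon^{-\beta+o(1)}$ and $\Theta(1/\epsilon)$.

**The response is not a time shift.** Advancing one step multiplies the argument of $\Phi$ by $\nu>0$. Noise $\sigma=c\epsilon$ reverses the sign of that argument with positive probability. By symmetry, $\Phi(-s)$ is $\Phi(s)$ with its first and third entries exchanged. Such a run leaves the saddle along the mirror-image branch. The rate clock of Anonymous (2027) moves by only $O(\epsilon L)$ at this noise level and does not register the effect.

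## 6 RELATION TO EARLIER WORK AND SCOPE

The closest work is Anonymous (2027), whose counterfactual, error measure, and emergence orbit we use. Lee et al. (2026) connect influence peaks with stagewise learning. Schioppa et al. (2023) limit the reliability of influence functions (Koh & Liang, 2017) through parameter divergence, using Gronwall upper bounds and experiments. Geertsema & Geertsema (2026) observe erratic checkpoint-Hessian estimates when the Hessian is indefinite. Liang & Montúfar (2025) obtain sensitivity to initialization from chaos at large steps. Our results are lower bounds for the exact label response at stable step sizes.

Plateaus caused by symmetry are classical (Saad & Solla, 1995; Fukumizu & Amari, 2000). So are escape times logarithmic in an initial asymmetry or a noise level (Biehl et al., 1996; Stone & Holmes, 1990). Saddle-to-saddle analyses rely on invariant sets shared by all labels (Pesme & Flammarion, 2023; Zhang et al., 2026). Zhang et al. note that rank-one weights do not generally form such a set for tanh. Chen et al. (2024) study a different secondary plateau, whose length diverges with width.

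Several tools are borrowed. Lemma 4 is a Poincaré-type limit (see Cabré et al., 2003) and parallels the entrance estimate of Anonymous (2027). Lemma 6 is the standard cone argument. Lemma 7 is a derivative form of the covering argument used for saddle avoidance (Lee et al., 2016). Pairing a perturbation with an adjoint solution is Melnikov's method (see Palmer, 1984). Changing derivatives while preserving an orbit is the idea of Franks (1971). Our contribution is to carry out that change through one scalar activation shared by all units, examples, and steps, and to derive the resulting noise boundaries.

## 7 DISCUSSION

Labels that change a growth rate produce influence proportional to the waiting time. Labels that supply a seed produce influence exponential in the waiting time. The origin is a fixed point for all labels, which restricts first emergence to the former effect. Under the hypotheses of Theorem 1, a second saddle has no such protection.

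The results do not say that second plateaus are common, and the labels in (4) are symmetric. Theorem 1 does not cover a prescribed activation on an arbitrary dataset. Its proof uses isolated preactivations, so it does not cover gradient flow. Unbounded trajectories and growing width are also outside its scope.

## A FROM INITIALIZATION TO THE PLATEAU

### A.1 LEAVING A FIXED POINT

**Lemma 4.** *Let $\mathcal G(x)=Bx+O(\|x\|^2)$ be holomorphic near zero. Let $P$ be a projector commuting with $B$, with $BP=\lambda P$. Suppose that, in some norm, $\|B\|=|\lambda|$ and $\|B^k(I-P)\|\le C\rho^k$, where $1\le\rho<|\lambda|$. Then, for $v$ in a small complex ball and $0\le k\le N$,*

$$\|\mathcal G^k(\lambda^{-N}v)\|\le2|\lambda|^{k-N}\|v\|,\qquad \mathcal G^N(\lambda^{-N}v)=U(v)+O(N\rho^N|\lambda|^{-N}).$$

*The limit is holomorphic, with $U(v)=U(Pv)=Pv+O(\|v\|^2)$ and $U(\lambda v)=\mathcal G(U(v))$.*

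*Proof.* Write $\Lambda=|\lambda|$. We have $\|\mathcal G(x)\|\le\Lambda(1+C\|x\|)\|x\|$. For small $v$, the product $\prod_{k<N}(1+2C\Lambda^{k-N}\|v\|)$ is at most $2$, so the first bound follows by induction.

Compare two such orbits whose initial difference is $d_0=\lambda^{-N}(I-P)v'+O(\Lambda^{-2N})$, with $v'$ bounded. Then $\|B^kd_0\|\le C(\rho/\Lambda)^N$ for $k\le N$. The remainder $r_k=d_k-B^kd_0$ satisfies

$$\|r_{k+1}\|\le\Lambda(1+C\Lambda^{k-N})\|r_k\|+C\Lambda^{k-N}\|B^kd_0\|.$$

Summation gives $\|d_N\|\le CN(\rho/\Lambda)^N$.

Comparing the starting points $\lambda^{-N}v$ and $\mathcal G(\lambda^{-N-1}v)$ proves convergence at the stated rate. Comparing $\lambda^{-N}v$ and $\lambda^{-N}Pv$ gives $U(v)=U(Pv)$. Finally, $DU(0)=\lim(B/\lambda)^N=P$, and the functional equation follows by shifting $N$. □

For a globally real-analytic map, finitely many further iterations extend the convergence to a complex neighborhood of any compact set of real $v$. Convergence is uniform in holomorphic families with uniform constants, so $U$ is also holomorphic in their parameters.

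On each unit, $D_\theta G(0;y)$ maps $(a,w)$ to $(a+hg_y^\top w,\ w+hg_ya)$, where $g_y=X^\top y/n$. For complex $y$ near $y_0$, it is diagonalizable with holomorphic spectral projectors. Its eigenvalues lie in $\{\mu_y,1,2-\mu_y\}$, where $\mu_y=1+h(g_y^\top g_y)^{1/2}$. Lemma 4 applies with $\rho=1$, in the norm given by the largest spectral component. For a small fixed $r>0$,

$$\theta_0^\epsilon(y)=U_y\big((\mu_y/\mu)^N\xi\big)+O(N\epsilon),\qquad \|y-y_0\|\le r/N.\tag{7}$$

Define $\Psi_k(y)=U_y(\mu_y^k\xi)$. The orbit $\Psi_k=\Psi_k(y_0)$ depends on $\xi$ only through $\mu^k\alpha$, and is real analytic in that vector. Put

$$B_k=D_\theta G(\Psi_k),\quad J_k=DF(\Psi_k),\quad V_k=D_\alpha\Psi_k,\quad S_k=D_y\Psi_k(y_0).$$

Then

$$V_{k+1}=B_kV_k,\qquad S_{k+1}=B_kS_k+\tfrac hnJ_k^\top.\tag{8}$$

As $k\to-\infty$, unit $j$ of $\Psi_k(y)$ equals

$$\mu_y^k\alpha_j(y)\,(1,e(y))+O(|\mu_y|^{2k}).\tag{9}$$

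The label derivative of the remainder at $y_0$ is $O(|k|\mu^{2k})$. The leading term does not depend on $\omega$, and the same remainder bounds hold after differentiation in any $\omega_l$. Also $B_k=D_\theta G(0)+O(\mu^k)$. Hence a product of $s$ consecutive matrices $B_k$ with $k\le0$ has norm $O(\mu^s)$.

### A.2 EXPANSION ON THE PLATEAU

**Lemma 5.** *Assume a second plateau. Let $0<\beta<1$, $b>\beta$, and $d_0=\theta_0^\epsilon(y_0)-\Psi_0$. Then $d_0=O(N\epsilon)$. Uniformly for $0\le k\le k_\beta$,*

$$\theta_k^\epsilon(y_0)-\Psi_k=B_{k-1}\cdots B_0d_0+O(\epsilon^{2-2\beta-o(1)})=O(\epsilon^{1-\beta-o(1)}),\tag{10}$$

$$D_y\theta_k^\epsilon(y_0)=S_k+NV_k\alpha\,(\nabla_y\log\mu_y|_{y_0})^\top+O(\epsilon^{1-2\beta-o(1)}),\tag{11}$$

$$\|D_y^2\theta_k^\epsilon(y)\|\le\epsilon^{-2\beta-o(1)}\quad\text{for complex }\|y-y_0\|\le C\epsilon^b.\tag{12}$$

*Proof.* Equation (7) gives the bound on $d_0$. Cauchy's estimates give $D_y^j\theta_0^\epsilon=O(N^j)$ for $j=1,2$, and give (11) at $k=0$ with error $O(N^2\epsilon)$.

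Let $\Gamma_k(d,z)$ be the result of $k$ steps from $\Psi_0+d$ with labels $y_0+z$. Fix $\delta>0$. Step $l$ multiplies a sufficiently small complex deviation from $\Psi_l$ by at most $\|B_l\|+\delta$, and adds at most $C\|z\|$. Since $\|B_l\|\to\nu$,

$$\|\Gamma_k(d,z)-\Psi_k\|\le C_\delta(\nu+2\delta)^k(\|d\|+\|z\|)\tag{13}$$

on a complex ball of radius $c_\delta(\nu+2\delta)^{-k}$. As $\delta$ is arbitrary, Cauchy's estimates give $\|D^j\Gamma_k\|\le\epsilon^{-j\beta-o(1)}$ for $j=1,2$, on each ball of radius $\epsilon^{b'}$ with $b'>\beta$. Apply Taylor's theorem and the chain rule to $\theta_k^\epsilon(y_0+z)=\Gamma_k(\theta_0^\epsilon(y_0+z)-\Psi_0,z)$. □

*Proof of Proposition 2.* The orbit $\Psi$ lies in the given convex set. A step within that set lowers the loss by an amount between $\frac h2\|\nabla\mathcal L\|^2$ and $\frac{3h}2\|\nabla\mathcal L\|^2$.

We use the following theorem of Absil et al. (2005). For a real-analytic objective, a bounded sequence converges if each decrease is at least $c\|\nabla\mathcal L(x_k)\|\|x_{k+1}-x_k\|$ for a fixed $c>0$, and zero decrease implies $x_{k+1}=x_k$. Hence $\Psi_k\to\theta_*$.

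If $\nabla^2\mathcal L(\theta_*)\succeq0$, then (13) holds with $\nu$ replaced by $1$. This gives $\theta^\epsilon_{K'_\epsilon}(y_0)\to\theta_*$, contrary to the assumed loss drop. So there is a second plateau, and (10) gives $K_\epsilon\ge(1-o(1))T$.

The gradient norm at most doubles in one step, so each loss decrease is at most twelve times the preceding one. The loss at $K_\epsilon-2$ is at most $\ell_*+o(1)$, and the loss at $K_\epsilon-1$ exceeds $\ell_*-\eta/20$. The loss at $K_\epsilon$ is therefore at least $\ell_*-13\eta/20-o(1)$. □

## B LABELS EXCITE THE FASTEST MODE

### B.1 CONES AND CONVERGENT FAMILIES

Let $B$ be a real square matrix, and let $\varrho>1$ differ from the modulus of every eigenvalue. Split $x=x^++x^-$ according to eigenvalue moduli above and below $\varrho$. Choose a norm $|x|=\max(|x^+|,|x^-|)$ and $0<\delta<1$ such that

$$|Bx^+|\ge(\varrho+\delta)|x^+|,\qquad |Bx^-|\le(\varrho-\delta)|x^-|.$$

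These inequalities survive rescaling the norm on either summand. Given $\Lambda\ge0$, say that $x$ is *in the cone* if $|x^+|>\max(|x^-|,\Lambda)$.

**Lemma 6.** *Suppose $|x_{k+1}-Bx_k|\le\delta\max(|x_k|,\Lambda)$ on an interval of steps beginning at $k_0$. If $x_k$ is in the cone, then so is $x_{k+1}$, and $|x_{k+1}|\ge\varrho|x_k|$. If the sequence is never in the cone, then $|x_k|\le\varrho^{k-k_0}\max(|x_{k_0}|,\Lambda)$.*

*Proof.* In the cone, $|x_{k+1}^+|\ge\varrho|x_k^+|>|x_{k+1}^-|$. Outside it, $\max(|x_k|,\Lambda)=\max(|x_k^-|,\Lambda)$, and the latter quantity grows by a factor of at most $\varrho$. □

The lemma applies to $x_{k+1}=B_kx_k+r_k$ when $B_k\to B$ and $r_k$ is bounded. Here $\Lambda=C\sup\|r_k\|$, and $k_0$ does not depend on the solution or the forcing. In particular,

$$x_k=o(\varrho^k)\quad\Longrightarrow\quad\|x_k\|\le C_\varrho\varrho^k\Big(\|x_0\|+\sup_{l\ge0}\|r_l\|\Big)\quad(k\ge0).\tag{14}$$

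**Lemma 7.** *Let $x_{k+1}(t)=\mathcal G(x_k(t),t)$, where $t$ lies in an interval and $\mathcal G$ and $x_0$ are $C^1$. For all but countably many $t$ at which $x_k(t)$ converges, $\|x_k'(t)\|\le e^{o(k)}$.*

*Proof.* Append $t$ to the state, and fix an integer $s\ge1$. At each fixed point, let $B$ be the derivative and choose an admissible $\varrho<1+1/s$. Choose an open ball around the point on which $|D\mathcal G-B|\le\delta$. Countably many such balls cover all fixed points.

For one ball and one integer $K$, let $I$ be the set of $t$ whose orbit stays in that ball from step $K$ onward. The difference of two such orbits satisfies Lemma 6 with $\Lambda=0$. It is bounded, so it never enters the cone. Thus

$$|x_k(t)-x_k(t')|\le\varrho^{k-K}|x_K(t)-x_K(t')|\qquad(t,t'\in I).$$

At a nonisolated point of $I$, dividing by $|t-t'|$ gives $|x_k'(t)|\le\varrho^{k-K}|x_K'(t)|$. The isolated points of $I$ are countable. Take the union of these exceptions over balls, $K$, and $s$. □

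### B.2 EXCLUDING CANCELLATION

On a second plateau, all $B_k$ and their limit $B_*$ are symmetric positive definite. Define the subspace

$$\mathcal Z=\{z: S_kz=O(\varrho^k)\text{ as }k\to\infty,\text{ for some }1<\varrho<\nu\}.$$

**Proposition 8.** *Assume (D1)–(D2). For almost every $(\omega,\xi)$ with a second plateau, $\|V_k\|\le e^{o(k)}$ and $\mathcal Z\ne\mathbb R^n$.*

*Proof.* **Step 1: derivative bounds.** Apply Lemma 7 to $\Psi_k$, using each coordinate of $\xi$ and each $\omega_l$ in turn as the parameter. For every rational $\varrho>1$, apply it also to the system with state $(\Psi_k,\varrho^{-k}S_k,\varrho^{-k})$, which is autonomous by (8). Each exceptional set is Borel with countable sections in one coordinate, so it is null by Fubini's theorem. Almost surely, convergence of $\Psi_k$ therefore implies

$$\|V_k\|+\|\partial_{\omega_l}\Psi_k\|\le e^{o(k)},\qquad S_k=o(\varrho^k)\ \Longrightarrow\ \|\partial_{\omega_l}S_k\|\le\varrho^{k+o(k)},\tag{15}$$

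for every $l$ and every rational $\varrho>1$.

**Step 2: isolated preactivations.** Fix $\omega$, and let $u_{ijk}(\alpha)$ be the value of $w_j^\top x_i$ at $\Psi_k$. These are countably many real-analytic functions on $\mathbb R^m$. For almost every $\alpha$, all $\alpha_j$ are nonzero, and two of these functions agree at $\alpha$ only if they are identical.

The linear term of $u_{ijk}$ is $\mu^k\alpha_je^\top x_i$. Suppose $i$ has nonzero score and $u_{ijk}\equiv u_{i'j'k'}$. Then $j'=j$, and (D2) gives $k'=k$. Permuting and rescaling $\alpha$ shows that $u_{ijk}\equiv u_{i'jk}$ for all $j$ and $k$. This relation partitions the inputs with nonzero score into classes $\mathcal C$. All inputs in a class have the same prediction $f_{\mathcal Ck}$ at $\Psi_k$.

The preactivations tend to zero as $k\to-\infty$, and to finitely many limits as $k\to\infty$. For $i\in\mathcal C$ and sufficiently negative $k$, the value $u_{ijk}$ differs from zero and from all these limits. It consequently has a neighborhood that excludes zero and contains only the preactivations indexed by $(i',j,k)$ with $i'\in\mathcal C$.

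**Step 3: an adjoint solution.** There is a sequence of nonzero vectors with

$$p_k=B_kp_{k+1},\qquad \|p_k\|\le\nu^{-k+o(k)}\ \ (k\to\infty),\qquad \|p_k\|\le C\mu^{-k}\ \ (k\le0).\tag{16}$$

To construct it, start with a top eigenvector of $B_*$ at time $K$ and apply $B_{K-1},B_{K-2},\dots$ in turn. For each $\varrho<\nu$ close to $\nu$, Lemma 6 gives expansion by $\varrho$ at every step, down to an index independent of $K$. Normalize at time zero and take a subsequential limit as $K\to\infty$. Invertibility of the $B_k$ controls the finitely many remaining steps and keeps every $p_k$ nonzero. The last bound in (16) follows from the product bound after (9).

**Step 4: varying the activation.** Suppose $\mathcal Z=\mathbb R^n$. Then $S_k=o(\varrho^k)$ for a rational $\varrho\in(1,\nu)$.

Let $\psi$ be $C^2$ with $\psi(0)=\psi'(0)=0$. Write $\|\psi\|$ for its $C^2$ norm on a compact interval containing all preactivations in its interior. Let $G_\psi$ be the derivative of $G$ when $\phi$ varies in direction $\psi$. Near the origin, $G_\psi$ and $D_yG_\psi$ are $O(\|\psi\|\|\theta\|^2)$, and $D_\theta G_\psi$ is $O(\|\psi\|\|\theta\|)$. Define

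$$Q_k=\sum_{s<k}B_{k-1}\cdots B_{s+1}G_\psi(\Psi_s),$$

$$E_k=D_\theta^2G[Q_k,S_k]+D_\theta D_yG[Q_k]+D_\theta G_\psi\,S_k+D_yG_\psi,$$

with derivatives evaluated at $(\Psi_k,y_0)$. Each is linear and continuous in $\psi$. For $k\le0$,

$$\|Q_k\|\le C\mu^{2k}\|\psi\|,\qquad \|E_k\|\le C(1+|k|)\mu^{2k}\|\psi\|.\tag{17}$$

For $\psi=\psi_l$, we have $Q_k=\partial_{\omega_l}\Psi_k$. Indeed, their difference solves the homogeneous recursion and is $O(\mu^{2k})$ at $-\infty$, so the product bound forces it to vanish. Differentiating (8) then shows that $R_k=\partial_{\omega_l}S_k$ satisfies $R_{k+1}=B_kR_k+E_k$. Hence

$$p_{k+1}^\top R_{k+1}-p_k^\top R_k=p_{k+1}^\top E_k.$$

The boundary term vanishes at $+\infty$ by (15)–(16). It vanishes at $-\infty$ because $R_k=O(|k|\mu^{2k})$. Therefore

$$\sum_{k\in\mathbb Z}p_{k+1}^\top E_k=0\tag{18}$$

for every $\psi$ in the linear span of the $\psi_l$.

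We extend (18) to all admissible $\psi$. Choose $\varrho_1>1$ outside the spectrum of $B_*$, with $\varrho\varrho_1<\nu$. On the span, $Q_k$ is subexponential by (15). Thus (14) gives $\|Q_k\|\le C\varrho_1^k\|\psi\|$, and so $\|E_k\|\le C(\varrho\varrho_1)^k\|\psi\|$ for $k\ge0$. With (16)–(17), this bounds the terms of (18) by $\|\psi\|$ times a fixed summable sequence.

The span is dense in the admissible $C^2$ functions: approximate $(e^{u^2}\psi)''$ by polynomials and integrate twice from zero. Dominated convergence now gives (18) in general.

**Step 5: changing one Hessian block.** Fix a class $\mathcal C$, a unit $j$, and a sufficiently negative $k$. Choose $\psi$ supported in the neighborhood from Step 2, with $\psi=\psi'=0$ and $\psi''=1$ at $u_{ijk}$, $i\in\mathcal C$.

Then $G_\psi$ and $D_yG_\psi$ vanish along the whole orbit, so $Q\equiv0$. The matrix $D_\theta G_\psi$ vanishes along the orbit except in its $(w_j,w_j)$ block at step $k$. That block equals $(h/n)a_j\Sigma_{\mathcal Ck}$, where

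$$\Sigma_{\mathcal Ck}=\sum_{i\in\mathcal C}(y_{0,i}-f_{\mathcal Ck})x_ix_i^\top.$$

By (9), $a_j\ne0$ at this step. Using superscripts for parameter blocks, (18) becomes

$$(p_{k+1}^{w_j})^\top\,\Sigma_{\mathcal Ck}\,S_k^{w_j}=0.\tag{19}$$

We claim that $S_k^{w_j}$ maps onto $\mathbb R^d$. Put $\dot g=X^\top z/n$, which ranges over $\mathbb R^d$ by (D1), and let $\dot g_\perp$ be its part orthogonal to $e$. Differentiating (9) gives

$$\mu^{-k}S_k^{w_j}z=\frac{\alpha_j\dot g_\perp}{\|g\|}+\left(\frac{kh\alpha_j}{\mu}e^\top\dot g+\frac{\xi_{w_j}^\top\dot g_\perp}{2\|g\|}\right)e+O(|k|\mu^k\|z\|).$$

The leading map of $\dot g$ is block triangular, with inverse bounded uniformly for $k\le-1$. The claim follows for sufficiently negative $k$.

Next restrict $\Sigma_{\mathcal Ck}$ to the span of its class. Its determinant is a nonzero polynomial in $f_{\mathcal Ck}$, because $\sum_{i\in\mathcal C}x_ix_i^\top$ is positive definite there. The values $f_{\mathcal Ck}\sim\mu^{2k}\|\alpha\|^2e^\top x_i$ are nonzero and tend to zero, so they eventually avoid its roots.

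Thus (19) makes $p_{k+1}^{w_j}$ orthogonal to every input in every class. By (D1), $p_k^{w_j}=0$ for all $j$ and all sufficiently negative $k$. The $w_j$ block of (16) now reads

$$0=hg\,p_{k+1}^{a_j}+O(\mu^k\|p_{k+1}\|).$$

This forces $p_{k+1}=0$ for sufficiently negative $k$, contradicting Step 3. □

## C PROOF OF THEOREM 1

Fix $z\notin\mathcal Z$. For $\varrho<\nu$ close to $\nu$, the component $x^+$ is the projection on the top eigenspace of $B_*$. By Lemma 6, $S_kz$ enters the cone for every such $\varrho$ and every norm $\max(\|x^+\|,R\|x^-\|)$ with $R>0$. The upper bound from (8) then gives

$$\|S_kz\|=\nu^{k+o(k)},\qquad \|(S_kz)^-\|=o(\|S_kz\|).\tag{20}$$

**Part (a).** Equation (10) gives convergence to $\theta_*$. At $k=k_\beta$, the first term of (11), applied to $z$, has norm $\epsilon^{-\beta+o(1)}$. The second is at most $\epsilon^{-o(1)}$ by Proposition 8. The third is negligible because $\beta<1$. For $b>\beta$, (12) bounds the Taylor remainder by $\epsilon^{2(b-\beta)-o(1)}$, while the linear term has norm $\epsilon^{b-\beta+o(1)}$.

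**An escape estimate.** Fix $\varrho$ as above. Choose $R$ so large that $x^\top\nabla^2\mathcal L(\theta_*)x\le-c|x|^2$ whenever $|x^-|\le|x^+|$, for some $c>0$. Let

$$d_k(t)=\theta_k^\epsilon(y_0+tz)-\Psi_k.$$

Take $r>0$ small, independently of $z$. For large $k$ and small $t$, Lemma 6 applies to $d_k(t)$ with $B=B_*$ and $\Lambda=C|t|\|z\|$, as long as $|d_k(t)|\le r$. One step from this region gives $|d_{k+1}(t)|\le3r$.

If $d_k(t)$ is in the cone, $r\le|d_k(t)|\le3r$, and $k$ is large, Taylor's theorem at $\theta_*$ gives

$$\mathcal L(\Psi_k+d_k(t);y_0)\le\ell_*-cr^2/4=:\ell_*-3\eta.\tag{21}$$

Every sufficiently small $\eta$ arises from such an $r$.

Now fix $0<\beta_0<b\le b'<1$. Uniformly for $\epsilon^{b'}\le|t|\le\epsilon^b$, Lemma 5 and Proposition 8 give

$$d_k(t)=tS_kz+o(|t|\|S_kz\|)\qquad\text{at }k=k_{\beta_0}.$$

By (20), this vector is in the cone. It remains there, growing by a factor of at least $\varrho$ per step, up to and including the first step at which its norm exceeds $r$.

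**Part (b).** Take $t=\epsilon^b$. The deviations tend to zero uniformly for $0\le k\le k_{\beta_0}$, so the loss is at least $\ell_*-o(1)$ there. At $k_{\beta_0}$ the deviation has norm $\epsilon^{b-\beta_0+o(1)}$. It exceeds $r$ within $(b-\beta_0+o(1))L/\log\varrho$ further steps, and (21) then applies. Changing the label argument of the loss costs $o(1)$. Let $\beta_0\uparrow b$.

**Part (c).** Choose $b'\in(\beta,1)$ and consider the continuous function

$$t\longmapsto\max_{k_{\beta_0}\le k\le k_\beta}|d_k(t)|.$$

It is $o(1)$ at $t=\pm\epsilon^{b'}$ by Lemma 5. It exceeds $r$ at $t=\pm\epsilon^b$, by the proof of (b) applied to $\pm z$. It therefore equals $r$ at some $t_-<0<t_+$ in these two ranges. By the escape estimate, the maximum at $t_\pm$ is attained at $k_\beta$. So (21) gives

$$\|F_{k_\beta}(y_0+t_\pm z)-y_0\|\le\sqrt{2n(\ell_*-3\eta)}.$$

For any $A$, the function $t\mapsto\|F_{k_\beta}(y_0)+tA-y_0\|$ is convex. At one of $t_\pm$ it is at least its value at zero, which tends to $\sqrt{2n\ell_*}$. The triangle inequality proves (c).

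**Part (d).** By (b) and monotonicity, the run with labels $y_0+\sigma z$ has loss at most $\ell_*-2\eta$ at $K_\epsilon$, for small $\epsilon$. The nominal loss is bounded and at least $\ell_*-\eta$. Since $Z\notin\mathcal Z$ almost surely, there are constants $c_1,C_1>0$ with

$$\Pr(c_1\le\|\Delta_\epsilon\|\le C_1)\to1.$$

Suppose $\mathcal E_\epsilon\to0$ along a subsequence, for some choice of matrices $A_\epsilon$. Put $s_\epsilon=\|\Delta_\epsilon\|_{L^2}$. The Frobenius norm of $\sigma A_\epsilon/s_\epsilon$ tends to one. Along a further subsequence, $\Delta_\epsilon/s_\epsilon\to\bar AZ$ in $L^2$ with $\bar A\ne0$.

If $s_\epsilon$ is unbounded, the upper bound on $\|\Delta_\epsilon\|$ forces $\bar A=0$. If $s_\epsilon$ is bounded, the lower bound keeps $\bar AZ$ away from zero almost surely. A centered Gaussian vector gives positive probability to every neighborhood of zero, so both cases are impossible. □

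## D PROOF OF THEOREM 3

Write $w_j=(u_j,v_j)$. Choose $h_0\le\min(1/4,2/m)$ so that $h_0\|\nabla^2\mathcal L\|<1$ on $\|\theta\|\le2$ for all $\gamma\in[0,1]$. Here $e=(1,0)$, so $\alpha$ does not depend on $\xi_v$. Changing the sign of a unit commutes with GD. After excluding a null set, we may therefore assume that the $\alpha_j$ are positive and distinct.

### D.1 THE EMERGENCE ORBIT

The reflection $v\mapsto-v$ commutes with nominal GD. Thus $\Psi$ lies in $\{v=0\}$, and each $B_k$ splits into an $(a,u)$ block and a $v$ block. Put $\tau_j=\tanh u_j$, $f=\sum_ja_j\tau_j$, and $r=h(1/3-f)$. On $\{v=0\}$ the update is

$$a_j^+=a_j+r\tau_j,\qquad u_j^+=u_j+ra_j(1-\tau_j^2),\tag{22}$$

where $+$ now denotes the next iterate. It does not depend on $\gamma$. We claim that, at every step,

$$0<\tau_j\le a_j\le2\tau_j,\qquad f<1/3.\tag{23}$$

For sufficiently negative $k$, everything except $\tau_j\le a_j$ follows from (9). Since $\tau_j^+\le\tau_j+ra_j$, we have $a_j^+-\tau_j^+\ge(1-r)(a_j-\tau_j)$. The negative part of $a_j-\tau_j$ is thus nonincreasing. It tends to zero at $-\infty$, so it vanishes.

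Assume (23) at one step. Then $r\le1/12$, $\tau_j^2<1/3$, and $\tau_j^+\le7\tau_j/6$. Hence $(\tau_j^+)^2<1/2$, and the mean value theorem gives $\tau_j^+-\tau_j\ge ra_j/3$. It follows that

$$2\tau_j^+-a_j^+\ge(1-r/2)(2\tau_j-a_j)+ra_j/6\ge0.$$

The identity $f^+-f=\sum_j\{r\tau_j\tau_j^++a_j(\tau_j^+-\tau_j)\}$ gives

$$\tfrac12rf\le f^+-f\le\tfrac{19}6rf<\tfrac13-f.$$

Together with the inequality for $a_j-\tau_j$, this proves (23) by induction.

Since $f$ increases, $1/3-f$ decays geometrically. By (22), $\Psi_k\to\theta_*$ geometrically as well. Moreover $\|a\|^2\le2/3$ and $\|u\|^2\le\frac94\|\tau\|^2\le3/4$. The orbit therefore lies strictly inside the ball where the step size is stable.

For fixed $r$, the map (22) is order preserving in $(a_j,u_j)$ on $0\le a_j\le1$. If $\alpha_i>\alpha_j$, then $u_i\ge u_j$ throughout, and $a_i-a_j$ is positive and nondecreasing. The function $\tau(1-\tau^2)$ increases on $[0,1/\sqrt3]$. Consequently the numbers $a_j\tau_j(1-\tau_j^2)$ are positive and distinct at $\theta_*$.

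### D.2 THE UNSTABLE MODE AND ITS TWO SEEDS

Let $t=2h\gamma^2/3$. Direct differentiation shows that the $v$ block of $B_k$ is $W_k=I+tH_k$, where

$$H_k=\operatorname{diag}\big(2fa_j\tau_j(1-\tau_j^2)\big)-q_kq_k^\top,\qquad (q_k)_j=a_j(1-\tau_j^2).$$

Let $H_*,q_*$ be the limits, and let $\chi$ be the top eigenvalue of $H_*$. Since $m\ge2$, there is a nonzero vector orthogonal to $q_*$, and its Rayleigh quotient is positive. So $\chi>0$.

An eigenvector of $H_*$ orthogonal to $q_*$ would be an eigenvector of the diagonal part, hence a multiple of a coordinate vector. This is impossible because all entries of $q_*$ are positive. Thus $\chi$ is simple, and its unit eigenvector $v_*$ satisfies $q_*^\top v_*\ne0$.

The $(a,u)$ block of the Hessian at $\theta_*$ is $\nabla f\nabla f^\top\succeq0$. Training therefore has a second plateau, with simple multiplier $\nu=1+t\chi$. Solutions of the linearized $(a,u)$ recursion with bounded forcing grow subexponentially.

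**Persistence.** The reflection symmetry holds for every activation. Near $\theta_*$ within $\{v=0\}$, the residual $1/3-f$ contracts by a fixed factor, and step lengths are bounded by a multiple of its modulus. These properties, entry into that neighborhood, and a negative Hessian eigenvalue all survive small changes of $\xi$ and a small $\delta_0$ in (3). This proves the claim after Theorem 3.

**The adjoint.** Returning to tanh, define

$$p_l=\lim_{K\to\infty}\nu^{-K}W_lW_{l+1}\cdots W_{K-1}v_*.$$

We have $\|W_k\|\le\nu+t\|H_k-H_*\|$ and $W_kv_*-\nu v_*=t(H_k-H_*)v_*$. Telescoping proves convergence. Since $H_k$ is also summable at $-\infty$,

$$\|\nu^lp_l-v_*\|\le Ct\sum_{k\ge l}\|H_k-H_*\|\quad(l\ge0),\qquad \|p_l-v_*\|\le Ct\quad(l\le0).\tag{24}$$

Furthermore $p_l=W_lp_{l+1}$, and all $p_l$ are nonzero.

Consider a solution of $x_{k+1}=W_kx_k+sq_k$ for a constant $s$. It is $O(\nu^k)$, and $p_{k+1}^\top x_{k+1}=p_k^\top x_k+s\,p_{k+1}^\top q_k$. The component of $\nu^{-k}x_k$ orthogonal to $v_*$ obeys a strict contraction with forcing tending to zero. Therefore

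$$\nu^{-k}x_k\to\Big(\lim_{l\to\infty}p_l^\top x_l\Big)v_*.\tag{25}$$

**The label seed.** The $v$ block of $S_kz$ solves this recursion with $s=h\gamma(z_3-z_1)/3$, and vanishes at $-\infty$. Hence

$$\nu^{-k}S_k^vz\to M(z_3-z_1)v_*,\qquad M=\frac{h\gamma}3\sum_{k\in\mathbb Z}p_{k+1}^\top q_k.$$

For fixed $\alpha$, the sum is analytic in $t\in(0,2h/3)$. Indeed, $H_k,q_k,v_*$ do not depend on $t$. For nearby complex $t$, the normal matrix $I+tH_*$ has norm $|\nu|>1$, so the same estimates give locally uniform convergence.

By (24) and $\sum_{k\ge0}\nu^{-k-1}=1/(t\chi)$,

$$t\sum_kp_{k+1}^\top q_k\longrightarrow\frac{v_*^\top q_*}{\chi}\ne0\qquad(t\downarrow0).$$

Thus $M\ne0$ for all but countably many $\gamma$.

**The initialization seed.** Invariance of $\{v=0\}$ lets us write the exact nominal update as $v^+=W(\theta)v$. Here $W$ is smooth, $W(0)=I$, and $W(\Psi_k)=W_k$. Lemma 4 gives $\|\theta_k^\epsilon(y_0)\|\le C\mu^k$ for $-N\le k\le0$. By dominated convergence of the product,

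$$v_0^\epsilon/\epsilon\to\Pi\xi_v,\qquad \Pi=W_{-1}W_{-2}\cdots.$$

The factors are invertible and differ summably from $I$, so $\Pi$ is invertible. Hence $\zeta=p_0^\top\Pi\xi_v$ is nonzero for almost every $\xi_v$. Fubini's theorem gives $M\zeta\ne0$ for almost every $(\gamma,\xi)$.

### D.3 PASSAGE THROUGH THE SECOND TRANSITION

Regard $v_*$ as a parameter vector with zero $(a,u)$ block. Choose $\beta<1$ so close to one that $\|\Psi_{k_\beta}-\theta_*\|=o(\epsilon^{1-\beta})$. At $k=k_\beta$, Lemma 5 and (25) give

$$\theta_k^\epsilon(y_0+\epsilon z)=\theta_*+\epsilon\nu^k\big\{[\zeta+M(z_3-z_1)]v_*+o(1+\|z\|)\big\},\tag{26}$$

uniformly for complex $\|z\|\le N^2$. To check the error, note that $V_k$ lies in the $(a,u)$ block. All linear terms in that block are at most $\epsilon^{1-o(1)}$, and the remainders are at most $\epsilon^{2-2\beta-o(1)}$. Both are $o(\epsilon\nu^k)$.

Apply Lemma 4 to $(\theta,y)\mapsto(G(\theta;y),y)$ at $(\theta_*,y_0)$, for the remaining $K-k_\beta$ steps. The eigenvalue $\nu$ is simple and strictly dominant, with eigenvector $(v_*,0)$. The label displacement $\epsilon z$ is negligible on the scale $\epsilon\nu^{k_\beta}$. We obtain an analytic curve with

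$$\Theta(s)=\theta_*+sv_*+O(s^2),\qquad \Theta(\nu s)=G(\Theta(s);y_0),$$

such that $\theta_K^\epsilon(y_0+\epsilon z)\to\Theta(\kappa[\zeta+M(z_3-z_1)])$. Convergence is uniform on a complex neighborhood of each compact real set, and hence holds in $C^1$. This is (5), with $\Phi=F\circ\Theta$.

We have $\Phi'(0)=\gamma(q_*^\top v_*)(-1,0,1)^\top\ne0$. So the zeros of $\Phi'$ are locally finite, which proves (6). The loss along $\Theta$ has a strict local maximum at zero. Squared loss is convex along an affine prediction curve, so $\Phi$ is not affine.

### D.4 THE NOISE BOUNDARY

We first prove, for all real $z$,

$$\|F_K(y_0+\epsilon z)\|\le C(1+\|z\|)^{1/2}(1+\epsilon\|z\|).\tag{27}$$

The readout update is a least-squares step with features bounded by one. Since $hm\le2$, it satisfies $\|a^+\|\le\|a\|+C\|y\|$. Also $\|F\|\le C\|a\|$.

If $\|z\|>N^2$, summing over all $O(N)$ steps proves (27). If $\|z\|\le N^2$, then (26) and the first bound of Lemma 4 keep the run near $\theta_*$ until $O(\log(2+\|z\|))$ steps before $K$. Summing over those steps proves (27) again.

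Put $\lambda=\sigma/\epsilon$, and let $\bar A\neq0$ be the limit in (6). There are three regimes.

- If $\lambda\to0$, then (5) gives $\Delta_\epsilon/\lambda\to\bar AZ$ pointwise. Using (5) when $\lambda\|Z\|\le1$ and (27) otherwise, we have $\|\Delta_\epsilon\|/\lambda\le C(\|Z\|+\|Z\|^2)$. Convergence therefore holds in $L^2$, and $\mathcal E_\epsilon\to0$.
- If $\lambda\to c\in(0,\infty)$, then (5) and (27) give $\Delta_\epsilon\to\Phi(\kappa[\zeta+cM(Z_3-Z_1)])-\Phi(\kappa\zeta)$ in $L^2$. The Gaussian argument has full support and $\Phi$ is not affine. The limiting relative error is therefore positive.
- If $\lambda\to\infty$ and $\sigma\to0$, then (27) gives $\|\Delta_\epsilon\|_{L^2}=O(\lambda^{1/2})$. The linear forecast has norm asymptotic to $\lambda\|\bar A\|_F$, so $\mathcal E_\epsilon\to\infty$.

Every noise sequence has a subsequence in one of these regimes. Hence $\mathcal E_\epsilon\to0$ exactly when $\sigma/\epsilon\to0$. □
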